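\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\widehat{\mathbb{E}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the rank needed for partial recovery\\ with the low-rank approach to synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Burer--Monteiro heuristic replaces a semidefinite program by a nonconvex problem over matrices of rank $k$. For $\ZZ_2$ Synchronization, rank two is known to suffice down to the threshold for exact recovery. We show that no fixed large rank suffices down to the threshold $\lambda=1$ for partial recovery, and we find the order of the rank that is needed. For all large $k$, every second-order critical point correlates with the ground truth if $\lambda\ge 1+Ck^{-3/4}$. If $\lambda\le 1+ck^{-3/4}$, there are local maxima with vanishing correlation, surrounded by barriers of macroscopic height. The critical rank is thus of order $(\lambda-1)^{-4/3}$. The negative result has an analogue for the Stochastic Block Model with large degree.
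\end{abstract}

\section{Introduction}

Semidefinite relaxations give near-optimal estimators for many problems in statistics. They are often solved by the method of Burer and Monteiro~\cite{BM}: one writes the variable as $QQ^T$, where $Q$ has $k$ columns, and runs a local method on $Q$. The basic question is how large $k$ must be for every point at which such a method can stop to be informative.

Bandeira, Boumal and Voroninski~\cite{BBV} gave the first answers for $\ZZ_2$ Synchronization with signal-to-noise ratio $\lambda$. They proved that at rank two all second-order critical points correlate with the ground truth if $\lambda>8$, and recover it exactly if $\lambda\ge Cn^{1/3}$. The second result has since been made optimal. After~\cite{Ling,MABB,REW}, McRae~\cite{McRae} showed that rank two reaches the information-theoretic threshold for exact recovery.

Much less is known about the first result. Partial recovery is possible exactly when $\lambda>1$, and the semidefinite program has its transition at the same point~\cite{MS}. Mei, Misiakiewicz, Montanari and Oliveira~\cite{MMMO} deduced that for each $\lambda>1$ there is a rank $k_*(\lambda)$ beyond which all local maxima correlate with the ground truth. To our knowledge, it was not known how $k_*$ depends on $\lambda$, or whether it must grow at all as $\lambda\downarrow1$.

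We prove that it must, and that the smallest such $k_*(\lambda)$ is of order $(\lambda-1)^{-4/3}$. The exponent has a simple explanation. The noise alone creates about $\exp(cn/k^2)$ local maxima. At each of them the Lagrange multipliers of the constraints fluctuate with variance about $1/(2k)$. The signal creates an eigenvalue at distance about $(\lambda-1)^2$ from the bulk of the spectrum. A local maximum survives this eigenvalue if its multipliers are larger, by that amount, where the eigenvector is large. A fraction $\exp(-cnk(\lambda-1)^4)$ of the local maxima have such a bias, and the two exponents balance at $\lambda-1\asymp k^{-3/4}$.

Local optima of vector spin glasses were counted non-rigorously by Bray and Moore~\cite{BrayMoore}. Our positive result uses the Kac--Rice formula, as in~\cite{ABC,FMM}. Our negative result uses a second moment computation, conditioned on a few matrix-vector products as in~\cite{Bolt} and amplified by concentration as in~\cite{Frieze}. Stable states of the Ising model were found by a second moment computation in~\cite{MSS}. The use of Gaussian comparison after conditioning to prove local stability follows~\cite{Cel}.

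\subsection*{Notation}
For matrices with $n$ rows $x_i,y_i$, we write $\ip xy=\frac1n\tr(x^Ty)$ and $\|x\|_n^2=\ip xx$. The average over rows is $\Av$, so that $\Av\,xx^T=x^Tx/n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $g$ denotes a standard Gaussian vector, $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$, and $\Ent$ is differential entropy.

The rank $k$ is large but fixed as $n\to\infty$, and we omit terms that vanish in this limit. The symbols $O$, $o$ and $\lesssim$ refer to $k\to\infty$. The constants $c,C>0$ are universal and may change from line to line.

\section{The $\ZZ_2$ Synchronization problem}

We wish to estimate $z\in\{\pm1\}^n$ from
\[
 Y=\frac\lambda n zz^T+W,
\]
where $W$ is a GOE matrix with off-diagonal variance $1/n$. The diagonal plays no role. No estimator correlates with $z$ if $\lambda<1$~\cite{DAM}, and the top eigenvector does if $\lambda>1$~\cite{FP}.

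\subsection{The Burer--Monteiro approach}

Restricting the semidefinite relaxation of maximum likelihood to rank $k$ gives
\begin{equation}\label{BM}
 \max\ \tr(Q^TYQ)\quad\text{s.t.}\quad Q\in\RR^{n\times k},\quad |Q_i|=1\text{ for }1\le i\le n .
\end{equation}
Our two main results match up to a constant. In both, $k_0$ is a universal constant.

\begin{theorem}\label{thm:up}
Let $k\ge k_0$ and $\lambda\ge1+Ck^{-3/4}$. There is $\rho>0$ such that, with high probability, every second-order critical point $Q$ of~\eqref{BM} satisfies $\frac1n|Q^Tz|\ge\rho$.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $k\ge k_0$ and $0\le\lambda\le1+ck^{-3/4}$. For every $\rho>0$ there is $b>0$ such that, with high probability, \eqref{BM} has a local maximum $Q$ with $\frac1n|Q^Tz|<\rho$. Moreover, the cost drops by at least $bn$ along every feasible path from $Q$ to a point with correlation $\rho$.
\end{theorem}

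The proofs are in Sections~\ref{sec:up} and~\ref{sec:low}.

\begin{remark}
We do not determine the constant in front of $k^{-3/4}$, nor the threshold for small ranks such as $k=2$. Theorem~\ref{thm:low} rules out guarantees that hold for every initialization. It does not say that a random initialization is trapped.
\end{remark}

\subsection{Community Detection in the Stochastic Block Model}

Let $A$ be the adjacency matrix of the block model with balanced labels $z$ and edge probabilities $p/n$ within and $q/n$ across communities. Put $d=(p+q)/2$ and $\lambda=(p-q)/(2\sqrt d)$, so that $\lambda=1$ is the Kesten--Stigum threshold. As in~\cite{BBV}, the cost matrix is $(A-\frac dn\1\1^T)/\sqrt d$.

\begin{theorem}\label{thm:sbm}
Fix $k\ge k_0$, $0\le\lambda\le1+ck^{-3/4}$ and $\rho>0$. If $d$ is large enough, then with high probability problem~\eqref{BM} with this cost matrix has a local maximum with $\frac1n|Q^Tz|<\rho$.
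\end{theorem}

This follows from the barrier in Theorem~\ref{thm:low} by a universality argument, given at the end of Section~\ref{sec:low}.

\section{Proof of the main results}

By symmetry we take $z=\1$. We work with $\sigma=\sqrt kQ$ and $F(\sigma)=\ip\sigma{Y\sigma}$. Let $P_i^\perp=\sigma_i\sigma_i^T/k$ and $P_i=I-P_i^\perp$, and let $P^\perp,P$ act row by row. A feasible $\sigma$ is a second-order critical point when, for some $D=\mathrm{diag}(h)$,
\begin{equation}\label{socp}
 Y\sigma=D\sigma,\qquad \ip x{(D-Y)x}\ge0\quad\text{whenever }Px=x .
\end{equation}
We write $\mathcal H$ for this quadratic form on tangent vectors. Both theorems use the next two lemmas.

\begin{lemma}\label{lem:sf}
Let $(x,\psi)$ range over a compact subset of $\RR^{n\times j}\times\RR$. Put $\Sigma_x=\Av\,xx^T$, and let $\mathsf G$ be a standard Gaussian $n\times j$ matrix. Then
\[
 \EE\sup\big\{\ip x{Wx}+\psi\big\}\le\EE\sup\big\{2\ip x{\mathsf G\Sigma_x^{1/2}}+\psi\big\}.
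\]
\end{lemma}
\begin{proof}
The variance of the increment between $x$ and $y$ is larger on the right, by
$\frac2n\|\Sigma_x-\Sigma_y\|_F^2+\frac4n\|\Av\,xy^T-\Sigma_x^{1/2}\Sigma_y^{1/2}\|_F^2$. Apply the Sudakov--Fernique inequality.
\end{proof}
When $\|x\|_n$ is bounded, the supremum on the left concentrates, so the bound also holds with high probability.

\begin{lemma}\label{lem:density}
Let $s,B\in\RR^{n\times j}$, with $\Sigma=\Av\,ss^T\succ0$ and $M=\Av\,Bs^T$. The density of $Ws+\sqrt t\,\mathsf G$ at $B$ is $\exp(n\JJ_t+O(\log n))$, where
\begin{align*}
 \JJ_t={}&-\tfrac12\log\det(2\pi(\Sigma+t))-\tfrac12\tr\big[(\Sigma+t)^{-1}(\Av\,BB^T-M\Sigma^{-1}M^T)\big]\\
 &-\min_{A=A^T}\Big\{\tfrac14\|A\|_F^2+\tfrac1{2t}\|\Sigma^{1/2}A-M\Sigma^{-1/2}\|_F^2\Big\}.
\end{align*}
For $t=0$, the density on the subspace $M=M^T$ has exponent
\begin{equation}\label{J}
 \JJ=\Av\log\varphi_\Sigma(B-\Gamma s)-\tfrac12\tr\Gamma^2,\qquad\text{where}\quad\Gamma\Sigma+\Sigma\Gamma=M .
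\end{equation}
If $-2\Sigma\preceq M\preceq2\Sigma$, then $\|\Gamma\|\le1$.
\end{lemma}
\begin{proof}
The part of $Ws$ orthogonal to the columns of $s$ has covariance $\Sigma$. It is independent of $A=\Sigma^{-1/2}s^TWs\Sigma^{-1/2}/n$, whose density is proportional to $e^{-n\|A\|_F^2/4}$. This gives $\JJ_t$. At $t=0$ it equals $\Av\log\varphi_\Sigma(B)+\frac14\tr(\Sigma^{-1}M)^2$, and expanding the square gives~\eqref{J}. Finally, $M\mapsto\Gamma=\int_0^\infty e^{-u\Sigma}Me^{-u\Sigma}du$ preserves order.
\end{proof}

\subsection{Partial recovery}\label{sec:up}

Fix any sequence $\vartheta_n\to0$, and call $\sigma$ \emph{uninformative} if $|\Av\sigma|\le\vartheta_n$. Put $\Sigma=\Av\,\sigma\sigma^T$, $M=\Av\,h\sigma\sigma^T$ and $\delta=h-2$. Let $\mathcal A$ be the event that the following hold, up to vanishing errors:
\begin{itemize}
\item $\|W\|\le2$;
\item for each polynomial $f$, all entries $f(W)_{ii}$ and $\ip z{f(W)z}$ equal the semicircle average of $f$;
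\item $\ip\sigma{W\sigma}\le2\sqrt k\,\EE|\Sigma^{1/2}g|$ for every feasible $\sigma$.
\end{itemize}
The first two are standard and the third follows from Lemma~\ref{lem:sf}, so $\mathcal A$ has high probability.

\begin{lemma}\label{lem:apriori}
On $\mathcal A$, every uninformative second-order critical point satisfies $h\ge0$ and
\[
 -\frac6k\le\Av\delta\le-\frac1{2k}+\frac C{k^2},\quad \Av\delta^2\le\frac Ck,\quad \Sigma\succeq cI,\quad\tr\Sigma^2\le Ck,\quad -2\Sigma\preceq M\preceq2\Sigma .
\]
\end{lemma}
\begin{proof}
Tangent vectors supported on one row give $h\ge0$. We have $W\sigma=D\sigma$, which gives the bound on $M$. It also gives
$k\Av\delta^2=\|(2-W)\sigma\|_n^2\le4\ip\sigma{(2-W)\sigma}=-4k\Av\delta$.

Let $e$ be a bottom unit eigenvector of $\Sigma$. Put $a_i=\sigma_i^Te/\sqrt k$ and
\[
 K_{ij}=e^TP_iP_je=1-a_i^2-a_j^2+a_ia_j\sigma_i^T\sigma_j/k .
\]
Testing~\eqref{socp} on rows $y_iP_ie$ gives $(D-W)\circ K\succeq0$. Pair this with $f(W)$, where $f\ge0$ has semicircle average one and $tf(t)$ has average close to $2$. The matrix $f(W)\circ aa^T\circ(\sigma\sigma^T/k)$ is positive semidefinite with trace $\sum a_i^2$. We obtain $\Av h\ge2-6\Av a^2$, that is, $-\Av\delta\le6\lambda_{\min}(\Sigma)/k\le6/k$.

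Next put $V=|\Sigma^{1/2}g|^2/k$. On $\mathcal A$,
\[
 -\Av\delta\ge2-2\EE\sqrt V=\EE(\sqrt V-1)^2\ge\tfrac14(\EE|V-1|)^2\ge c\tr\Sigma^2/k^2,
\]
where the last step is hypercontractivity. Since $\tr\Sigma^2\ge k$, this gives both bounds on $\Sigma$. By concavity in $\Sigma$ we also have $\EE\sqrt V\le\EE|g|/\sqrt k=1-\frac1{4k}+O(k^{-2})$.
\end{proof}

We now count these points, up to right multiplication by $O(k)$. Let $\mathrm{vol}$ be the surface measure of the sphere of radius $\sqrt k$ times $\sqrt k\,dh$. By the Kac--Rice formula~\cite{AW} on the quotient manifold, their expected number on $\mathcal A$ is at most
\begin{equation}\label{KR}
 e^{o(n)}\int e^{n\JJ}\ \EE\big[\,|\det\mathcal H|\,\1\{\mathcal H\succeq0\}\1_{\mathcal A}\bigm|Y\sigma=D\sigma\big]\prod_i\mathrm{vol}(d\sigma_i,dh_i).
\end{equation}
Here $\JJ$ is evaluated at $s=\sigma$, $B=D\sigma$, and the integral is over uninformative points that satisfy the bounds of Lemma~\ref{lem:apriori}. The determinant omits the $k(k-1)/2$ directions of rotation.

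Suppose the empirical law of $(\sigma_i,h_i)$ tends to $\nu$. Conditionally, $\mathcal H$ is a perturbation of bounded rank of the form $P(D-W)P$ with a fresh $W$. Lemma~\ref{lem:dyson} leaves two cases. In the first, $\mathcal H\succeq0$ has probability $e^{-\Omega(n^2)}$ and $\nu$ can be ignored. In the second there is a $k\times k$ matrix $\chi\succeq0$ such that $G=(P(h-\chi)P)^{-1}$, the inverse on $\sigma^\perp$, is positive and
\begin{equation}\label{dyson}
 \EE_\nu G=\chi,\qquad \EE_\nu\tr(XG)^2\le\tr X^2\quad\text{for symmetric }X .
\end{equation}
By Sanov's theorem and the same lemma, the exponent of~\eqref{KR} near $\nu$ is then at most the exponent of the conditional probability of $\{\mathcal H\succeq0\}\cap\mathcal A$, plus
\[
 \mathcal C(\nu)=\Ent(\nu)+\EE_\nu\big[\log\varphi_\Sigma(N)+\log\det P(h-\chi)P\big]+\tfrac12\tr(\chi^2-\Gamma^2),\qquad N=(h-\Gamma)\sigma .
\]
The limit of $\Av\,h^2\sigma\sigma^T$ may exceed $\EE_\nu h^2\sigma\sigma^T$ by a defect $\mathsf D\succeq0$. This lowers the exponent by a further $\frac12\tr\Sigma^{-1}\mathsf D$.

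The separate terms of $\mathcal C$ are of order $k$. The next lemma shows that they cancel down to order $k^{-2}$.

\begin{lemma}\label{lem:count}
There is a law $\nu_*$, invariant under $\sigma\mapsto-\sigma$, such that
\[
 \mathcal C(\nu)\le C_0k^{-2}-\KL(\nu\|\nu_*).
\]
It gives mass at most $e^{-ck}$ to $\{h<3/2\}$. On $\{h\ge3/2\}$, the vector $N$ has density $(1+O(e^{-ck}))\varphi_\Sigma$.
\end{lemma}
\begin{proof}
Taking $X=ee^T$ in~\eqref{dyson} gives $\chi\preceq I$. Let $e$ be a unit eigenvector of $\chi$ with eigenvalue $\chi_e$. We have $\EE|P^\perp e|^2\le\|\Sigma\|/k=o(1)$, so Cauchy--Schwarz gives $\chi_e=\EE\,e^TGe\ge(1-o(1))/(2-\chi_e+o(1))$. Hence $\|I-\chi\|=o(1)$.

Write $\Delta=\Gamma-\chi=\Delta_+-\Delta_-$, and note that $\Delta\preceq I-\chi$. Call a site good if $h\ge3/2$ and bad otherwise. Define
\[
 \psi=-\log\det(I-\Delta G)\ \text{ on good sites},\qquad \psi=-\tr\Delta_-G+\tfrac12\tr(\Delta_-G)^2\ \text{ on bad sites}.
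\]
Let $\nu_*$ have density $\mathcal Z^{-1}\varphi_\Sigma(N)\det(P(h-\chi)P)e^{-\psi}$ on the set where $P(h-\chi)P$ is positive. Then
\begin{equation}\label{Cdecomp}
 \mathcal C(\nu)=-\KL(\nu\|\nu_*)+\log\mathcal Z+\big[\EE_\nu\psi-\tr\Delta\chi-\tfrac12\tr\Delta^2\big].
\end{equation}

\emph{The normalization.} On $\{h>1\}$ the map $(\sigma,h)\mapsto N$ is injective, with Jacobian $\det P(h-\Gamma)P$. On good sites this Jacobian equals $\det(P(h-\chi)P)e^{-\psi}$. So the good part of $\mathcal Z$ is the Gaussian measure of the image of the good sites.

Put $\kappa=2\|I-\chi\|$. On bad sites $h+\kappa>1$ and
\[
 \det(P(h-\chi)P)e^{-\psi}\le\det P(h-\chi+\Delta_-)P\le\det P(h+\kappa-\Gamma)P .
\]
Also $\varphi_\Sigma(N)\le e^{o(k)}\varphi_\Sigma(N+\kappa\sigma)$, because $\Sigma\succeq cI$. So the bad part of $\mathcal Z$ is at most $e^{o(k)}$ times the $\varphi_\Sigma$-measure of
\[
 \{N:|(\tfrac12+\kappa+\Lambda)^{-1}N|^2\le k\},\qquad\Lambda=I-\Gamma\succeq0 .
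\]
This set also contains the complement of the image of the good sites. We have $\tr\Lambda\Sigma=-\frac k2\EE\delta\le3$, so $\Lambda\preceq0.1$ on a subspace of bounded codimension. On that subspace, $N$ has squared norm at most $0.4k$ in the displayed set, while its mean squared norm is $k-O(\sqrt k)$. As $\tr\Sigma^2\le Ck$, the set has measure at most $e^{-ck}$. This proves the claims about $\nu_*$, and $\mathcal Z=1+O(e^{-ck})$.

\emph{The bracket.} On good sites $\|G\|\le1/(h-1)\le2$. Taylor's formula and the inequalities $\tr(\Delta_+G)^j\le\tr\Delta_+^jG^j$ give
\[
 \psi\le\tr\Delta G+\tfrac12\tr(\Delta_-G)^2+\tfrac12\tr\Delta_+^2G^2+(\tfrac13+o(1))\tr\Delta_+^3G^3 .
\]
Moreover $\EE[G^3;\text{good}]\preceq1+o(1)$. By~\eqref{dyson}, the bracket in~\eqref{Cdecomp} is at most
\[
 \tfrac12\tr\Delta_+^2\big(\EE[G^2;\text{good}]-I\big)+(\tfrac13+o(1))\tr\Delta_+^3 .
\]
On good sites $G=(1+y)^{-1}$ with $y=\delta P+P(I-\chi)P\succeq-\frac12$. Hence
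\[
 G^2-G\preceq-y+6y^2\preceq-\delta P+12\delta^2 ,
\]
where we used $\|I-\chi\|\le\frac1{12}$. The last expression is positive semidefinite on bad sites, and
$\EE[-\delta P]=-\EE\delta-(2\Sigma-M)/k\preceq6/k$. Thus
\[
 \EE[G^2;\text{good}]-I\preceq\chi-I+C/k\preceq-\Delta+C/k .
\]
The bracket is therefore at most $\frac Ck\tr\Delta_+^2-\frac17\tr\Delta_+^3\lesssim k^{-2}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Suppose $\KL(\nu\|\nu_*)+\frac12\tr\Sigma^{-1}\mathsf D\le2C_0k^{-2}$. Put $\hat\sigma_i=\Sigma^{-1/2}\sigma_i$ and $f=\delta\1\{|\delta|\le\frac12\}$. Then
\[
 \Av\,\delta^2\hat\sigma\hat\sigma^T\preceq\frac Ck,\qquad|\Av\,\delta\hat\sigma|\le Ck^{-3/2},\qquad\Av(f^2-f^3)\ge\frac1{2k}-Ck^{-3/2}.
\]
\end{lemma}
\begin{proof}
On good sites $|N|^2=k(h-1)^2+2(h-1)\sigma^T\Lambda\sigma+|\Lambda\sigma|^2$, and $\sigma^T\Lambda\sigma\le4N^T\Lambda N$. The last quantity has bounded moments under $\nu_*$, since $\tr\Lambda\Sigma\le3$. So, in every $L^p(\nu_*)$ and for every unit vector $e$,
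\[
 \delta=\frac{|N|^2-k}{2k}+O(k^{-1})=O(k^{-1/2}),\qquad e^T\hat\sigma=O(1).
\]
The main term of $\delta$ has variance $\tr\Sigma^2/(2k^2)\ge1/(2k)$, and $\delta\hat\sigma$ is odd. Thus the three claims hold under $\nu_*$.

The squared Hellinger distance is at most $\KL$. Hence, for any function $u$,
\[
 \|u\|_{L^2(\nu)}\le\|u\|_{L^2(\nu_*)}+\tfrac Ck\|u\|_\infty,\qquad|\EE_\nu u-\EE_{\nu_*}u|\le\tfrac Ck\big(\|u\|_{L^2(\nu)}+\|u\|_{L^2(\nu_*)}\big).
\]
The first inequality handles $u=\delta\,e^T\hat\sigma$ on $\{h\le10\}$, where $|u|\lesssim\sqrt k$. On $\{h>10\}$ we have $u^2\lesssim|N|^2$ and $|N|^2\ge81k$. The entropy inequality with test function $|N|^2\1\{h>10\}/(4\|\Sigma\|)$ bounds this part of $\EE_\nu u^2$ by $Ck^{-3/2}$. The defect adds $O(k^{-2})$. This proves the first claim. The other two follow by applying the displayed inequalities to $\delta\,e^T\hat\sigma$ and to $f^2-f^3$.
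\end{proof}

For such points we now exhibit an ascent direction. It must exist with probability high enough to beat the count in Lemma~\ref{lem:count}.

\begin{lemma}\label{lem:escape}
Let $\eps=Kk^{-3/4}$, where $K$ is a large constant, and let $\lambda\ge1+4\eps$. If $\sigma$ is uninformative and $(\sigma,h)$ satisfies the conclusions of Lemmas~\ref{lem:apriori} and~\ref{lem:moments}, then
\[
 \mathrm{Prob}\big(\mathcal H\succeq0,\ \mathcal A\bigm|Y\sigma=D\sigma\big)\le e^{-2C_0n/k^2}.
\]
\end{lemma}
\begin{proof}
All unit vectors and norms refer to $\|\cdot\|_n$, and the constants below do not depend on $K$. Let $\Pi$ project on the orthogonal complement of the columns of $\sigma$. Conditionally, $W'=\Pi W\Pi$ is a GOE matrix on that space. We have $\Pi z=z$ up to a vanishing error. Since $(D-Y)\sigma=0$,
\begin{equation}\label{form}
 \ip x{(D-Y)x}\le\ip{\Pi x}{(2+\eps^2-W')\Pi x}+\ip{\Pi x}{\delta\,\Pi x}-(1+4\eps)\,|\Av\,\Pi x|^2 .
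\end{equation}

\emph{Step 1: decoupling.} Let $\bar W$ be a copy of $W'$. Write the unit vector proportional to $(2+\eps^2-\bar W)^{-1}z$ as $\alpha z+\beta\bar\xi$, with $\bar\xi$ a unit vector orthogonal to $z$ and $\sigma$. Let $\xi$ be an independent uniform vector on the same sphere, and let $O$ be the reflection that exchanges $\xi$ and $\bar\xi$. By orthogonal invariance we may take $W'=O\bar WO$. Then
\[
 u=\alpha z+\beta\xi\quad\text{satisfies}\quad(2+\eps^2-W')u=\gamma z\quad\text{for some }\gamma>0 .
\]

Below we use finitely many linear and quadratic forms in a vector $\xi'$ of this sphere, with coefficients that depend on $(\sigma,h,\bar W)$. Call $\xi'$ typical if all of them are close to their limits in probability for a uniform $\xi'$. The linear forms have limit zero. The quadratic forms are close to normalized traces of products of diagonal matrices and Lipschitz functions of $\bar W$, and these traces concentrate at speed $n^2$. So typical vectors have measure tending to one, except with probability $e^{-\Omega(n^2)}$ over $\bar W$. By isoperimetry on the sphere, outside an event of probability $e^{-2C_0n/k^2}$ there is a typical $\xi'$ with
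\[
 \|\xi-\xi'\|_n\le C/k .
\]
We show that this and $\mathcal A$ imply $\mathcal H\not\succeq0$.

\emph{Step 2: the signal survives the projection.} Put $\kappa=\Av\,\delta u\hat\sigma$. Since $\Av\,\delta\xi'\hat\sigma=0$, Lemma~\ref{lem:moments} gives $|\kappa|\le Ck^{-3/2}\le\eps^2/2$. With $\mathcal R=(2+\eps^2-W)^{-1}$ we have
\[
 u=\gamma\mathcal Rz-\mathcal R\hat\sigma\kappa .
\]
On $\mathcal A$ we have $\|\mathcal R\|\le\eps^{-2}$, $\ip z{\mathcal Rz}\ge1-\eps$ and $\|\mathcal Rz\|_n^2=(1+o(1))/(2\eps)$. Thus $\frac12\le\gamma\|\mathcal Rz\|_n\le\frac32$. Taking the inner product with $z$ gives $(1-2\eps)\gamma\le\alpha\le2\gamma$. Consequently
\begin{equation}\label{gain}
 \alpha^2\lesssim\eps,\qquad\alpha\gamma-(1+4\eps)\alpha^2\le-c\eps^2 .
\end{equation}

\emph{Step 3: a cheap tangent vector near $\xi'e^T$.} Let $e$ be a standard basis vector of $\RR^k$. From now on all quadratic quantities are averaged over $e$, so that $|P_i^\perp e|^2=1/k$. Put $\mathcal L=2+1/k-\bar W$. Let $m=1-O(k^{-1/2})$ be the limiting normalized trace of $\mathcal L^{-1}$, and define
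\[
 y_i=-\xi_i'(f_i+P_i^\perp)e,\qquad\mathcal L^{-1}y/m=y+\zeta .
\]
By orthogonal invariance, the rows of $\zeta$ are asymptotically Gaussian and independent of $(\sigma_i,h_i,\xi_i')$. Their covariance is $O(\sqrt k)\,\Av\,yy^T$, which on average over $e$ is $\preceq Ck^{-3/2}(I+\Sigma)$. Set
\[
 x'=P(\xi'e^T+y+\zeta)=P((1-f)\xi'e^T+\zeta),\qquad r'=x'-\xi'e^T=y+\zeta-q,
\]
where $q=P^\perp(\zeta-f\xi'e^T)$. Using $\tr\Sigma^2\le Ck$, we find
\[
 \|q\|_n^2\lesssim k^{-3/2},\qquad|\ip qy|\lesssim k^{-3/2},\qquad\|y\|_n^2=\Av f^2+\tfrac1k+O(k^{-3/2}).
\]
As $\mathcal L(y+\zeta)=y/m$ and $\ip\zeta y=0$, it follows that $\|\mathcal Lr'\|_n\lesssim k^{-1/2}$ and
\[
 \ip{r'}{\mathcal Lr'}\le\Av f^2+\tfrac1k+Ck^{-3/2}.
\]
Since $\Av\delta\le0$ and $\delta\ge-2$, we also have $\ip{x'}{\delta x'}\le\Av\,\delta(1-f)^2+Ck^{-3/2}$. By Lemmas~\ref{lem:apriori} and~\ref{lem:moments}, the terms of order $1/k$ cancel in the sum:
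\begin{equation}\label{cancel}
 \ip{r'}{\mathcal Lr'}+\ip{x'}{\delta x'}\le\tfrac1k+\Av\delta-\Av(f^2-f^3)+Ck^{-3/2}\le Ck^{-3/2}.
\end{equation}
We record also that $\Av\,\xi'r'=-\Av[f+(1-f)P^\perp]e$ has norm $O(1/k)$.

\emph{Step 4: the ascent direction.} Take $x=\alpha P(ze^T)+\beta x'$. Then $\Pi x=ue^T+r$, where
\[
 r=\alpha r_z+\beta r'+\beta(\xi'-\xi)e^T,\qquad r_z=-\Pi P^\perp(ze^T),\qquad\|r_z\|_n^2\le1/k .
\]
The components of $r$ along $\xi$ and $\bar\xi$ are $O(1/k)$. Hence $\|Or-\alpha r_z-\beta r'\|_n\lesssim1/k$. Cross terms between the $z$ part and the $\xi'$ part are linear in $\xi'$, so they vanish. As $2+\eps^2-\bar W\preceq\mathcal L$, we get
\begin{align*}
 \ip r{(2+\eps^2-W')r}&\le\ip{Or}{\mathcal LOr}\le\beta^2\ip{r'}{\mathcal Lr'}+C\alpha^2/k+Ck^{-3/2},\\
 \ip{\Pi x}{\delta\,\Pi x}&\le\beta^2\ip{x'}{\delta x'}+C\alpha^2/k .
\end{align*}
Finally $e^T\Av r=-\alpha/k$. By~\eqref{gain} and~\eqref{cancel}, the right side of~\eqref{form} is at most $-c\eps^2+Ck^{-3/2}$ on average over $e$. This is negative if $K$ is large.
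\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
If the hypothesis of Lemma~\ref{lem:moments} fails, Lemma~\ref{lem:count} bounds the exponent of~\eqref{KR} near $\nu$ by $-C_0/k^2$. If it holds, Lemmas~\ref{lem:count} and~\ref{lem:escape} give the same bound. The possible limits $(\nu,\mathsf D)$ form a compact set, so~\eqref{KR} is at most $e^{-C_0n/k^2+o(n)}$. This holds for every sequence $\vartheta_n\to0$. The expected count is therefore exponentially small for some constant $\vartheta_n=\vartheta>0$ as well.
\end{proof}

\subsection{Uninformative local maxima}\label{sec:low}

It suffices to treat $\lambda\le1+\eps$ for an arbitrary positive sequence $\eps=o(k^{-3/4})$ and all large $k$. A diagonal argument then gives the constant $c$.

Let $L=\lfloor1/(2\eps)\rfloor$. Let $v_0=z,v_1,\dots,v_{L+1}$ be the orthonormalization of $z,Wz,\dots,W^{L+1}z$ for $\ip\cdot\cdot$. We condition on $Wv_0,\dots,Wv_L$. By Gaussian conditioning,
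\[
 Wv_j=v_{j-1}+v_{j+1}\qquad(v_{-1}=0),
\]
and the rows of $(v_1,\dots,v_{L+1})$ are asymptotically standard Gaussian. On the orthogonal complement of $U=\mathrm{span}(v_0,\dots,v_L)$, the matrix $W$ is the compression of an independent GOE matrix $W'$.

Give site $i$ the label $\ell=+$ if $|v_{1,i}+\dots+v_{L,i}|/\sqrt L$ exceeds the median of $|N(0,1)|$, and $\ell=-$ otherwise. We look for a critical point whose rows have the following law $\mu_\ell$. Put
\[
 \varrho_\pm=1-\frac1{8k^2}+k^{-5/2}\pm10\eps^2,\qquad N=\varrho_\ell\,g,\quad g\text{ conditioned on }\tfrac k2\le|g|^2\le2k .
\]
Let $H=|N|/\sqrt k$, and let $\omega$ be the mean of $H$ over both labels. Set
\[
 s=N/H,\qquad h=\omega+H,\qquad B=hs=\omega s+N .
\]
Then $\EE\,ss^T=I$, $\EE\,Bs^T=2\omega I$ and $\omega=1-\frac1{4k}+O(k^{-2})$.

To keep Gram matrices invertible, we relabel the first $\eta n$ sites as \emph{dummy}, where $\eta\le e^{-k}$ is small. There $s$ and $B-2\omega s$ are independent and uniform on $[-\sqrt3,\sqrt3]^k$, and again $N=B-\omega s$. We write $\mu$ for the resulting law of $(\ell,s,B)$.

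Let $\mathrm{dist}(\sigma,\sigma')=\min_{O\in O(k)}\|\sigma'O-\sigma\|_n$. Call $\sigma$ an \emph{$(r,b)$-well} if $|\Av\sigma|\le r$ and
\[
 F(\sigma')\le F(\sigma)-b\quad\text{for all feasible }\sigma'\text{ with }r\le\mathrm{dist}(\sigma,\sigma')\le3r .
\]

\begin{lemma}\label{lem:well}
For every small $r>0$ there is $b>0$ such that the following holds for small $\eta,t>0$. Draw the rows of $(s,B)$ independently from the laws $\mu_\ell$, and condition $W'$ on $W's+\sqrt t\,\mathsf G=B$. Let $\sigma$ be $s$ with its dummy rows normalized. Then, with high probability, $\sigma$ is an $(r,b)$-well and $\|W'\|\le2+\iota(t)$, where $\iota(t)\to0$ as $t\to0$.
\end{lemma}
\begin{proof}
We omit errors that vanish with $\eta$ and $t$. Conditionally,
\[
 W'=\tfrac1n(Bs^T+sB^T-2\omega ss^T)+W'',
\]
where $W''$ is a GOE matrix on the orthogonal complement of $s$. The vector $B-2\omega s$ has covariance $VI$, with $V=\EE H^2-\omega^2<1-\omega^2$. This strict inequality persists for small $\eta$. For $x\perp s$ and $a\in\RR^k$, Lemma~\ref{lem:sf} gives
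\[
 |\ip{sa+x}{W'(sa+x)}|\le2\omega|a|^2+2\|x\|_n\sqrt{\|x\|_n^2+V|a|^2}\le(2\omega+V)|a|^2+2\|x\|_n^2 .
\]
Since $2\omega+V\le2$, this proves the norm bound.

Put $\chi=\omega-\frac1{2k}$ and $\chi_\pm=(1-\frac1k)\EE[(h-\chi)^{-1}\mid\ell=\pm]$. Let $\bar\chi=(\chi_++\chi_-)/2\le1$. Expand $1/(H+\frac1{2k})$ to second order, using $\EE|g|^{-1}=\EE|g|/(k-1)$ and $\EE|g|^{-2}=1/(k-2)$. This gives
\begin{equation}\label{gap}
 \chi-\bar\chi=2k^{-5/2}+O(k^{-3})>0,\qquad\tfrac12(\chi_--\chi_+)\ge9\eps^2 .
\end{equation}

The matrices $s$ and $B$ are orthogonal to all $v_j$, so $Y\sigma=D\sigma$. Rotate $\sigma'$ to be closest to $\sigma$, and write
\[
 \sigma'-\sigma=\sigma A+d,\qquad d=x+y,\qquad y=\sum_{j\le L}v_jc_j^T,\qquad x\perp U,\sigma .
\]
Here $A$ is symmetric. The constraints read $\sigma_i^TA\sigma_i+\sigma_i^Td_i=-|\sigma_i'-\sigma_i|^2/2$. Averaging absolute values gives $\|A\|\le C_k(\|d\|_n+r^2)$, so $\|d\|_n\ge c_kr$ for small $r$. Moreover
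\[
 F(\sigma)-F(\sigma')=\ip d{(D-Y)d}=\Av\,h|d|^2-\ip y{Yy}-2\ip x{v_{L+1}c_L^T}-\ip x{W''x}.
\]
By Lemma~\ref{lem:sf}, in bounding the infimum we may replace $\ip x{W''x}$ by $2\ip x\xi$, where $\xi=\mathsf G\Sigma_x^{1/2}$. With $f=\xi+v_{L+1}c_L^T+y$, the expression becomes
\[
 \Av\big[(h-\chi)|d|^2-2d^Tf\big]+\chi\|d\|_n^2+2\|y\|_n^2-\ip y{Yy}.
\]

We minimize the bracket at each site over $\sigma_i'$ on the sphere. With $p=A\sigma+f/(h-\chi)$, the minimum is
\[
 (h-\chi)\big(|\sigma+p|-\sqrt k\big)^2-\frac{|f|^2}{h-\chi}\ \ge\ -\frac{|Pf|^2}{h-\chi}+\frac2k(\sigma^TA\sigma)(\sigma^Tf)-C_k|p|^3 .
\]
Given the label, $\sigma$ is uniform and independent of $f$. So the middle term averages to zero, and
\[
 \Av\frac{|Pf|^2}{h-\chi}=\Av\,\chi_\ell|f|^2\le\bar\chi\big(\|d\|_n^2+|c_L|^2\big)-7\eps^2L|\bar c|^2,\qquad\bar c=\frac1L\sum_{j=1}^Lc_j .
\]
Here we used $\EE[\mathrm{sign}(|X|-\mathrm{median})X^2]>0.8$ for $X\sim N(0,1)$. These laws of large numbers are uniform, because they involve only the finite-dimensional parameters $A$, $\Sigma_x$ and $c_j$.

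Next,
\[
 2\|y\|_n^2-\ip y{Yy}-|c_L|^2=\sum_{j<L}|c_j-c_{j+1}|^2-(\lambda-1)|c_0|^2 .
\]
By Cauchy--Schwarz and $2\eps L\le1$, we have $\eps|c_0|^2\le2\eps|\bar c|^2+\sum_{j<L}|c_j-c_{j+1}|^2$. Since $7\eps^2L\ge2\eps$, we conclude that
\[
 F(\sigma)-F(\sigma')\ge(\chi-\bar\chi)\,c_k^2r^2-C_kr^3 ,
\]
which is positive for small $r$.
\end{proof}

It remains to show that such points exist without conditioning. For this we need to understand pairs of them. A \emph{coupling} $\pi$ consists, for each label, of a coupling of two copies of $\mu_\ell$. Write $s=(s^1,s^2)\in\RR^{2k}$, and likewise $B$ and $N$. Call $\pi$ \emph{admissible} if $\Sigma=\EE\,ss^T\succ0$ and $M=\EE\,Bs^T$ is symmetric with $-2\Sigma\preceq M\preceq2\Sigma$. Let $I(\pi)$ be the mutual information of the two copies given the label. With $\JJ$ as in~\eqref{J}, put
\[
 \Phi(\pi)=\JJ(\pi)-2\JJ(\mu)-I(\pi).
\]
The next lemma is the main step. It says that independent pairs dominate the second moment.

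\begin{lemma}\label{lem:pairs}
For large $k$, every admissible coupling satisfies $\Phi(\pi)\le0$.
\end{lemma}
\begin{proof}
In Steps 1--4 we omit errors of size $e^{-ck}$, which come from the dummy sites and from the conditioning of $g$. Step 5 removes them. Write
\[
 \Sigma=I+\mathsf R,\quad\mathsf R=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\quad w=1-\frac{\|R\|_F^2}k,\quad\Gamma=\omega I+\Delta,\quad Z=-4k\Delta .
\]
The diagonal blocks of $M$ equal $2\omega I$. So the diagonal blocks of $\Delta\Sigma+\Sigma\Delta$ vanish, and $\tr\Delta=-\tr\Delta\mathsf R$. Since $\|\Gamma\|\le1$, we have $\Delta\succeq-2$ and $Z\succeq-1-o(1)$.

Put $T=B-\Gamma s=N-\Delta s$ and $\tau_\ell=\varrho_\ell^{-2}-1$. Then $\tau_\ell=o(k^{-3/2})$ and $\EE\tau_\ell=O(k^{-2})$. Let $\KK$ be the average over labels of the divergence of the law of $T$ from $N(0,(\Sigma^{-1}+\tau_\ell)^{-1})$. On dummy sites we take $\tau_\ell=0$ and condition on $s$ as well. Finally put
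\[
 \NN^2=\|R\|_F^2+\|Z\|_F^2+k^3\KK .
\]

\emph{Step 1: cross moments.} By Talagrand's transportation inequality~\cite{Tal}, given $\ell=\pm$ we can couple $N$ with $\varrho_\ell\hat g$, where $\hat g\sim N(0,\Sigma)$, so that
\[
 \EE|N-\varrho_\ell\hat g|^2\lesssim\KK+\|\Delta\|_F^2+\tau_\ell^2\|R\|_F^2\lesssim\NN^2/k^2 .
\]
Let $\Xi(u)=u-u/\max(|u|/\sqrt k,\frac12)$, so that $N^j-s^j=\Xi(N^j)$. This map is Lipschitz and $\Xi(N^j)$ has covariance $O(1/k)$. Let $\Xi_3(u)=(|u|^2-k-2)u/(2k)$. The mean squared Jacobian matrices of $\Xi_3(g)$ and of $\Xi(\varrho_\ell g)-\Xi_3(g)$ are $O(k^{-1})$ and $O(k^{-2})$.

For odd maps $a,a'$ with symmetric Jacobians, Gaussian interpolation gives
\[
 \|\EE\,a(\hat g^1)a'(\hat g^2)^T\|_F\le\|R\|_F\,\|\EE(\nabla a)^2\|^{1/2}\|\EE(\nabla a')^2\|^{1/2}.
\]
Wick's formula gives
\begin{equation}\label{wick}
 \EE\,\Xi_3(\hat g^1)\Xi_3(\hat g^2)^T=\frac{(1-w)R}{2k}+\frac{RR^TR}{k^2}.
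\end{equation}
Combining these facts, we have in Frobenius norm, given $\ell=\pm$,
\begin{equation}\label{cross}
 \EE\,\Xi(N^1)\Xi(N^2)^T=\frac{(1-w)R}{2k}+O(k^{-3/2}\NN),\qquad\EE\,N^1(s^2)^T=R+O(k^{-1/2}\NN).
\end{equation}
The second estimate also holds for $\EE\,s^1(N^2)^T$ and $\EE\,N^1(N^2)^T$.

\emph{Step 2: change of variables.} On the support, the map $N\mapsto s$ satisfies $(N-\tilde N)^T(s-\tilde s)\ge\frac12|s-\tilde s|^2$. Since $\Delta\preceq o(1)$, the map $N\mapsto T$ is injective, and
$\Ent(N|\ell)=\Ent(T|\ell)-\EE\log\det(I-\Delta\nabla s)$. On dummy sites it is a translation. Inserting this in~\eqref{J} gives
\begin{align*}
 \Phi\le{}&-\KK-\EE\log\det(I-\Delta\nabla s)-\omega\tr\Delta-\tfrac12\tr\Delta^2\\
 &+\tfrac12\EE\,\tau_\ell(|T|^2-|N|^2)-\tfrac12\EE\log\det\Big(I+\frac{\tau_\ell\mathsf R}{1+\tau_\ell}\Big).
\end{align*}
The second line is $o(k^{-3}\NN^2)$. For the determinant, this is because $\tr\mathsf R=0$. For the other term, $|T|^2-|N|^2=|\Delta s|^2-2N^T\Delta s$, and both parts have conditional mean $O(k^{-3/2}\NN^2)$ by~\eqref{cross} and $\tr\Delta\Sigma=0$.

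The Jacobian $\nabla s$ is block diagonal, and each block has the isotropic law of $P/H$. By Lemma~\ref{lem:trace}, the first line is at most $-\KK+\tr f(\Delta)$, where
\[
 f(d)=-(1-\eta)(1-\tfrac1k)\EE\log(1-d/H)-\omega d-d^2/2 .
\]
The moments of $|g|$ used for~\eqref{gap} give
\[
 f'(0)=\frac{1+o(1)}{4k^2},\qquad f''(0)=\frac{1+o(1)}k,\qquad f'''(d)=\frac{2+o(1)}{(1-d)^3}.
\]
In particular $\tr f(\Delta)\le Ck^{-2}-c\tr|\Delta|^3$. So either $k^3\Phi\le-1$, or
\begin{equation}\label{small}
 \KK+\tr|\Delta|^3\lesssim k^{-2},\qquad\text{and hence}\qquad\|\Delta\|\lesssim k^{-2/3},\quad\NN^2+\tr|Z|^3\lesssim k .
\end{equation}
Assume~\eqref{small}. Taylor's formula and $\tr Z=-\tr Z\mathsf R$ give
\begin{equation}\label{cubic}
 192k^3\Phi\le\tr\big[12Z\mathsf R+6Z^2-Z^3\big]-192k^3\KK+o(\NN^2+\tr|Z|^3).
\end{equation}
The trace on the right equals $\tr[(2-Z)^3-8]$.

\emph{Step 3: pairs that are not close.} We first determine $Z$. Since $\EE\,Ts^T=\Sigma\Gamma$, the matrix $\Lambda=I-\Gamma$ satisfies
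\begin{equation}\label{lyap}
 \Lambda\Sigma+\Sigma\Lambda=\Omega-(\EE\,TT^T-\Sigma),\qquad\Omega=\EE(T-s)(T-s)^T .
\end{equation}
Divergence controls second moments, so
\begin{equation}\label{cov}
 \EE\,TT^T=\EE(\Sigma^{-1}+\tau_\ell)^{-1}+\Sigma^{1/2}\mathsf E\Sigma^{1/2},\qquad\|\mathsf E\|_F\lesssim\sqrt\KK .
\end{equation}
We have $4k\Lambda=(1+O(1/k))I+Z$ and $T-s=(\Xi(N^1),\Xi(N^2))-\Delta s$. Insert~\eqref{cross} and~\eqref{cov} in the off-diagonal block of~\eqref{lyap}. The diagonal blocks of $Z\Sigma+\Sigma Z$ vanish, so we obtain
\begin{equation}\label{Zeq}
 \|Z\Sigma+w\mathsf R\|_F\le\|Z\Sigma+\Sigma Z+2w\mathsf R\|_F\lesssim k^{-1/2}\NN .
\end{equation}
The first inequality holds entry by entry in an eigenbasis of $\Sigma$.

Let $w_0$ be a small constant and suppose $w\ge w_0$. Let $x_i$ and $r_j$ be the eigenvalues of $Z$ and $\mathsf R$. Let $p_{ij}$ be the squared inner products of their eigenvectors, which form a doubly stochastic matrix. The trace in~\eqref{cubic} and the square of the left side of~\eqref{Zeq} are
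\[
 \sum p_{ij}(12x_ir_j+6x_i^2-x_i^3)\qquad\text{and}\qquad\sum p_{ij}\big((1+r_j)x_i+wr_j\big)^2 .
\]
The $r_j$ come in pairs $\pm r$. By Lemma~\ref{lem:scalar}, the trace is at most $-c(\|R\|_F^2+\|Z\|_F^2+\tr|Z|^3)+o(\NN^2)$. Hence $k^3\Phi\le-c\NN^2$.

\emph{Step 4: close pairs.} Suppose $w<w_0$. Rotate the two copies so that $R$ is diagonal and nonnegative. For $u\in\RR^{2k}$ put $u^-=(u^1-u^2)/\sqrt2$. We claim that
\begin{equation}\label{omega}
 \EE\,(T-s)^-\big((T-s)^-\big)^T\succeq0.9\,\frac w{2k}I-\mathsf P,\qquad\mathsf P\succeq0,\quad\tr\mathsf P=o(w).
\end{equation}

Given $\ell=\pm$, the law of $T$ is within $o(1)$ of $N(0,\Sigma)$ in total variation. The latter is invariant under the swap $T^1\leftrightarrow T^2$. Let $K\to\infty$ slowly. There is a swap-invariant set $\mathcal G$, of Gaussian measure $1-o(1)$, on which the density of $T$ is at least $(1-o(1))\varphi_\Sigma$ and
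\[
 \big||T^j|^2-k\big|\le K\sqrt k,\qquad|T^1-T^2|^2\le k\min(Kw,3w_0),\qquad\big||T^1|^2-|T^2|^2\big|\le K\sqrt{kw}.
\]
By~\eqref{small}, $\Delta s$ is a function of $T$ with norm $O(k^{-1/6})$ and Lipschitz constant $O(k^{-2/3})$. Near the segment from $T^1$ to $T^2$, the Jacobian $\nabla\Xi$ is $O(k^{-1/2})$-Lipschitz. On $\mathcal G$, the part of $(T-s)^-$ that is odd under the swap is therefore
\[
 \frac{\Xi(T^1)-\Xi(T^2)}{\sqrt2}+O\big(k^{-2/3}|T^1-T^2|\big)=\frac{\Xi_3(T^1)-\Xi_3(T^2)}{\sqrt2}+o(\sqrt w).
\]
For the last equality, note that $(\Xi-\Xi_3)(u)=\psi(|u|^2)u$, where $\psi=O(K^2/k)$ and $\psi'=O(Kk^{-3/2})$ on the relevant range. By~\eqref{wick}, the main term has Gaussian covariance at least $\frac w{2k}I$. It is a cubic polynomial, so restricting to $\mathcal G$ loses only a factor $1-o(1)$, by hypercontractivity. The even part can only increase the second moment. This proves~\eqref{omega}.

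Let $E_-$ and $E_+$ be the spectral subspaces of $\Sigma$ for $[0,\sqrt{w_0}]$ and $[2-\sqrt{w_0},2]$. Each has dimension at least $(1-\sqrt{w_0})k$. Let $\Sigma_-$ be the restriction of $\Sigma$ to $E_-$. Then $\tr\Sigma_-\le kw/(2-\sqrt{w_0})$.

Let $X\succeq0$ solve $X\Sigma_-+\Sigma_-X=4k\Omega$ on $E_-$. Multiply by $(X+0.01)^{-1}$, take the trace and use~\eqref{omega}. For small $w_0$ this gives
\[
 \tr(X+0.01)^{-1}\le0.57k .
\]
Since $(3-x)_+^3(x+0.01)\le8.7$ for $x\ge0$, we get $\tr(3-X)_+^3\le5k$.

By~\eqref{lyap} and~\eqref{cov}, the compression of $I+Z$ to $E_-$ is within $o(\sqrt k)$ of $X$ in Frobenius norm. By~\eqref{Zeq}, the restriction of $Z$ to $E_+$ has Frobenius norm $O(w_0\sqrt k)$. So $Z$ differs from $(X-I)\oplus0$ by a matrix of that norm plus a matrix of rank $O(\sqrt{w_0}k)$. The function $(2-x)_+^3-8$ is bounded, monotone and Lipschitz on $[-2,\infty)$. It follows that
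\[
 \tr[(2-Z)^3-8]\le5k-8k+O(\sqrt{w_0}k)\le-k,
\]
and~\eqref{cubic} gives $k^3\Phi\le-1$.

\emph{Step 5: removing the errors.} Let $X^j=(s^j,N^j)$ and $\Theta=\EE\,X^1(X^2)^T$. By~\eqref{cross}, $\|\Theta\|_F\lesssim\NN+e^{-ck}$. We have shown that every admissible coupling satisfies
\begin{equation}\label{almost}
 k^3\Phi\le-c\min(\|\Theta\|_F^2,1)+e^{-ck}.
\end{equation}
The difference $\JJ(\pi)-2\JJ(\mu)$ is an even analytic function of $\Theta$, on the subspace where $M$ is symmetric. Given the label, $X^j$ is centered, has norm $O(\sqrt k)$, and has covariance $C_\ell\succeq c/k$. Put $\mathcal T(A)=\EE\,C_\ell AC_\ell$ and $A=\mathcal T^{-1}\Theta$. The entropy inequality with test function $(X^1)^TAX^2$ gives
\[
 I(\pi)\ge\tfrac12\tr(A^T\Theta)-k^C\|\Theta\|_F^3 .
\]
So there is a quadratic form $\mathcal Q$ such that $\Phi\le\mathcal Q(\Theta)+k^C\|\Theta\|_F^3$ whenever $\|\Theta\|_F\le k^{-C}$.

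For each such $\Theta$ in the subspace, the coupling with density $1+(X^1)^TAX^2$ is admissible and has cross moments $\Theta$. It satisfies $\Phi\ge\mathcal Q(\Theta)-k^C\|\Theta\|_F^3$. Apply~\eqref{almost} to it with $\|\Theta\|_F=k^{-C-4}$. This shows that $\mathcal Q(\Theta)\le-ck^{-3}\|\Theta\|_F^2$ on the subspace. Hence $\Phi\le0$ if $\|\Theta\|_F\le k^{-C-4}$. For larger $\Theta$, \eqref{almost} itself gives $\Phi\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $r<\rho/4$ small, and take $b,\eta$ from Lemma~\ref{lem:well}. Define
\[
 \mathcal V=\int\varphi_{tI}(W's-B)\,\1_{\mathcal E}\prod_i\mu_{\ell_i}(ds_i,dB_i).
\]
The event $\mathcal E$ requires that the empirical law of the rows is asymptotically $\mu$, that $\|W's-B\|_n^2\le2kt$, and that both conclusions of Lemma~\ref{lem:well} hold. By Lemmas~\ref{lem:density} and~\ref{lem:well}, $\EE\mathcal V\ge e^{n\JJ_t(\mu)-o(n)}$. By Lemma~\ref{lem:density} and Sanov's theorem,
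\[
 \limsup\frac1n\log\EE\mathcal V^2\le\sup_\pi\{\JJ_t(\pi)-I(\pi)\}.
\]
Because of $\mathcal E$, the supremum is over couplings for which $M$ is symmetric and $-2\Sigma\preceq M\preceq2\Sigma$, up to errors that vanish with $t$.

We check that near-maximizers do not degenerate as $t\to0$. The covariance operator of $W's+\sqrt t\,\mathsf G$ is at most $2(\Sigma+t)$. Hence
\[
 \JJ_t(\pi)\le-\Ent(B)+C_k\le I(\pi)-\eta I_0+C_k',
\]
where $I_0$ is the mutual information of $s^1$ and $s^2$ on dummy sites. So $I_0$ is bounded for near-maximizers, and $\Sigma$ is bounded below uniformly in $t$. Their limit points are admissible, and $I$ is lower semicontinuous. Lemma~\ref{lem:pairs} now shows that $\mathrm{Prob}(\mathcal V>0)\ge(\EE\mathcal V)^2/\EE\mathcal V^2$ has an exponent that tends to zero with $t$. So an $(r,b)$-well exists with probability at least $e^{-o(n)}$.

The random variable
\begin{equation}\label{depth}
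 \max_{|\Av\sigma|\le r}\ \min_{r\le\mathrm{dist}(\sigma,\sigma')\le3r}\ F(\sigma)-F(\sigma')
\end{equation}
is $Ck/\sqrt n$-Lipschitz in the standard Gaussian variables that define $W$. By Gaussian concentration it is at least $b/2$ with high probability. Let $\sigma$ attain it. The maximum of $F$ on the ball of radius $3r$ around $\sigma$ is attained in the interior, so it is a local maximum. The whole ball has correlation less than $\rho$, and every path that leaves it crosses the barrier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
We use Lindeberg's method, in the spirit of~\cite{DMS,MS}. By Bernstein's inequality, the $\ell_\infty\to\ell_1$ norm of either cost matrix is $O(n)$ with high probability. So rounding each row to a fine enough net of the sphere changes $F$ by at most $b/100$, in both models.

Restrict~\eqref{depth} to points of the net, with $|\Av\sigma|\le2r$ and distances in $[3r/2,5r/2]$. In the Gaussian model the result is at least $b/3$ with high probability. The net has $e^{O(n)}$ points. Replacing the maximum and minimum by soft versions at inverse temperature $\beta n$ therefore costs $O(1/\beta)$.

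The two cost matrices have independent off-diagonal entries with equal means. The variances differ by $O(1/(n\sqrt d))$, and the third absolute central moments obey the same bound. So the expectations of the soft versions differ by $O(\beta^2/\sqrt d)$. Their variances are $O(1/n)$ by the Efron--Stein inequality. Here the constants may depend on $k$, $r$ and $b$. Take $\beta$ and then $d$ large. With high probability some $\sigma$ with $|\Av\sigma|\le2r$ has a higher cost than every point at distance $2r$ from it, and the ball it centers contains a local maximum.
\end{proof}

\appendix
\section{Some technical steps}

\begin{lemma}\label{lem:dyson}
Let the empirical law of $(\sigma_i,h_i)$ tend to $\nu$, with $\Av h^2$ bounded. The spectral distribution of $P(D-W)P$ on tangent vectors tends to a law $\mathfrak m_\nu$, and its Lipschitz statistics concentrate at speed $n^2$. If $\mathfrak m_\nu$ is supported on $[0,\infty)$, there is $\chi\succeq0$ such that $G$ is positive, \eqref{dyson} holds, and
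\[
 \lim_{t\downarrow0}\,(k-1)\int\log(x+t)\,d\mathfrak m_\nu=\EE_\nu\log\det P(h-\chi)P+\tfrac12\tr\chi^2 .
\]
\end{lemma}
\begin{proof}
Concentration is proved in~\cite{GZ}. The limit is the operator-valued semicircle law~\cite{Shl,HRS}, with unbounded $h$ handled by truncation. It is described as follows. For nonreal $t$, the equations
\[
 G_t=(P(h+t-\chi_t)P)^{-1},\qquad\chi_t=\EE_\nu G_t
\]
have a unique solution in which each $G_t$ is the integral of $(x+t)^{-1}$ against a positive matrix measure, and $\tr\chi_t=(k-1)\int(x+t)^{-1}d\mathfrak m_\nu$.

If $\mathfrak m_\nu$ is supported on $[0,\infty)$, so are almost all of these measures. For $t>0$, the matrices $G_t$ are then positive and decreasing in $t$. Differentiation shows that $X=I-\chi_t'\succ0$ satisfies $\EE\,G_tXG_t=X-I\prec X$. The map $X\mapsto\EE\,G_tXG_t$ is positive and self-adjoint, so its norm is less than one.

The function $\EE\log\det P(h+t-\chi_t)P+\frac12\tr\chi_t^2$ has derivative $\tr\chi_t$. Comparing at $t=\infty$, it equals $(k-1)\int\log(x+t)\,d\mathfrak m_\nu$. Let $t\downarrow0$ and use monotone convergence.
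\end{proof}

\begin{lemma}\label{lem:trace}
Let $\Delta$ be symmetric with eigenvalues $d_i$ and orthonormal eigenvectors $a_i$. Let $J\succeq0$ satisfy $\|J\|\max_id_i<1$. Then
\[
 -\log\det(I-\Delta J)\le-\sum_ia_i^T\log(I-d_iJ)\,a_i .
\]
\end{lemma}
\begin{proof}
By continuity, assume that $J$ is invertible. For $t\ge0$ put $A_t=J^{-1}+t$. The operator $\mathcal O(X)=A_tX-X\Delta$ is positive definite for the trace inner product. So, for every $X$,
\[
 \sum_ia_i^T(A_t-d_i)^{-1}a_i=\tr\mathcal O^{-1}(I)\ge2\tr X-\tr X^T\mathcal O(X).
\]
For $X=(A_t-\Delta)^{-1}$ the right side is $\tr(A_t-\Delta)^{-1}$. Integrate the difference over $t\ge0$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For each $w_0>0$ there are $c,C>0$ such that the function
\[
 \psi(x,r)=12xr+6x^2-x^3+c(r^2+x^2+|x|^3)-C((1+r)x+wr)^2
\]
satisfies $\psi(x,r)+\psi(x',-r)\le0$ for all $w\in[w_0,1]$, $r\in[0,1]$ and $x,x'\ge-2$.
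\end{lemma}
\begin{proof}
First let $c=0$ and $r>0$, and suppose both penalties vanish. Then $r<1$, $x=-u$ and $x'=t$, where $u=wr/(1+r)$ and $t=wr/(1-r)$. The sum equals $(2+u)^3+(2-t)^3-16$. Since $1/u-1/t=2/w\ge2$, we have $u\le t/p<\frac12$, where $p=1+2t$.

If $t\ge\frac32$, the sum is at most $2.5^3+0.5^3-16<0$. Otherwise $1<p<4$, and the sum is at most
\[
 t^2\big[\,6-24/p+6/p^2-t(1-p^{-3})\,\big].
\]
The sum of the first three terms increases with $p$. It equals $-\frac43$ at $p=3$ and $\frac38$ at $p=4$. Also $t(1-p^{-3})\ge\frac{26}{27}$ for $p\ge3$. So the sum is negative in all cases.

Now suppose the lemma fails for $c=1/j$ and $C=j$, for every $j$. The cubic terms keep the counterexamples bounded. At a limit point both penalties vanish, so by the above $r=x=x'=0$. Rescale $(r,x,x')$ to unit length and pass to a limit again. This limit has $x=-wr$ and $x'=wr$, and the quadratic part of the sum is nonnegative there. But that part equals $-12w(2-w)r^2<0$, a contradiction.
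\end{proof}

\end{document}
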